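# Finding the Exact Learning Threshold of the Constructive Error Controlling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) describe stochastic processes by products of matrices, and can be estimated by counting pairs of *basic strings* in a training sequence. The *constructive error controlling* (CEC) algorithm does this in closed form. It has an exact version, CEC-A, and a cheaper one, CEC-B. Thanks to sparsity, both can be run with basic strings of any length $k$. Here we determine how long these strings may be. For every mixing OOM whose possible strings are not essentially equiprobable, CEC-A has a sharp threshold in the training length $T$, which we find with its exact constant. Just above it the modelling error is polynomially small in $T$. Below it, outside a bounded number of narrow windows, the error stays bounded away from zero. The critical length is $k=\log T/(2h_2-h_\infty)+O(1)$, where $h_2$ and $h_\infty$ are Rényi entropy rates. We also find the exact threshold of the standard spectral algorithm, and show that CEC-A can need less data than both this algorithm and CEC-B by an arbitrarily large factor.

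**Keywords:** Observable operator model, learning algorithm, sharp threshold, Rényi entropy

## 1 Introduction

Observable operator models (Jaeger, 2000) extend hidden Markov models (HMMs) by allowing parameters of either sign. They are learnt from matrices that record how often one basic string follows another. Two auxiliary matrices, the *characterizer* $C$ and the *indicator* $Q$, reduce these counting matrices to the model dimension, and the various learning algorithms differ mainly in how they choose $C$ and $Q$.

Zhao, Jaeger and Thon (2009) chose them to minimize a bound on the modelling error, and found the minimizer in closed form. This is CEC-A. Their variant CEC-B first truncates the singular value decomposition (SVD) of the counting matrix. It is a close relative of the spectral algorithm of Hsu et al. (2012); see Thon and Jaeger (2015) for the links between the two approaches. In the experiments of Zhao et al., the two variants differ by less than 0.1%.

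Zhao et al. also observe that the counting matrices stay sparse however long the basic strings are, and conclude that the length $k$ can be raised as far as long-term effects require. This argument concerns storage and running time. It leaves open the questions we answer here. *For a training sequence of length $T$, how large can $k$ be before CEC stops learning? And does the exact minimizer CEC-A last longer than CEC-B?*

The finite-sample analyses known to us give sufficient conditions for learning (Hsu et al., 2012; Denis et al., 2016; Balle and Maillard, 2017). The dimension-free bounds of Denis et al., for independently sampled strings, put the noise at order $T^{-1/2}$. In the present setting such a bound is useful only for $T\gg e^{2h_2k}$, which is exponentially above the true threshold. A variance-sensitive matrix inequality yields the right exponent as a sufficient condition. It gives neither the constant nor a converse, and it cannot tell the algorithms apart.

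The mechanism behind the threshold is known from random graphs, where a vertex of large degree creates an eigenvalue near the square root of that degree (Krivelevich and Sudakov, 2003) and can capture the leading eigenvector (Martin et al., 2014). Chung et al. (2003) located the competition between such hubs and a rank-one signal up to logarithmic factors. Huang et al. (2018) discuss the damage done by heavy rows of a counting matrix and avoid it by regularization. The graphs and counting matrices in these works are built from independent edges or pairs. Our counts come from overlapping windows of one sequence, and we need exact constants. We must also show that the *learnt model* is wrong, which does not follow from wrong singular vectors, since many choices of $C$ and $Q$ give the right model.

Section 2 recalls the algorithms and fixes notation. Section 3 states and derives the thresholds. Section 4 works out two examples, and Section 5 lists conclusions and open questions. The supporting propositions are proved in the appendix.

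## 2 The Constructive Learning Algorithms

Let $O$ be an alphabet of $\ell$ symbols. Strings are written $\bar a=a_1\dots a_t$, and $\mathbf 1$ is a vector of units. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. We consider a stationary process with an OOM $(\mathbb R^m,\{\tau_a\}_{a\in O},\boldsymbol w_0)$, so that

$$P(\bar a)=\mathbf 1^{\mathsf T}\tau_{\bar a}\boldsymbol w_0,\qquad \tau_{\bar a}=\tau_{a_t}\cdots\tau_{a_1}.\tag{1}$$

Put $\mu=\sum_a\tau_a$, $\pi_k=\max_{|\bar a|=k}P(\bar a)$ and $Z_q(k)=\sum_{|\bar a|=k}P(\bar a)^q$. We make three assumptions.

* **(A1)** The dimension $m\ge2$ is minimal: the vectors $\tau_{\bar a}\boldsymbol w_0$ span $\mathbb R^m$, and so do the vectors $\tau_{\bar a}^{\mathsf T}\mathbf 1$.
* **(A2)** The process is mixing: $\mu^t\to\boldsymbol w_0\mathbf 1^{\mathsf T}$.
* **(A3)** The process is not flat: $\pi_{|\bar a|}/P(\bar a)$ is unbounded over the strings with $P(\bar a)>0$.

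The minimal OOM of any stationary HMM with an irreducible aperiodic chain satisfies (A2). Assumption (A3) excludes only processes in which all possible strings of a given length have the same probability up to a constant factor.

Given a training sequence $s_1\dots s_T$, let $K=\ell^k$, $n=T-2k$, $\bar x_t=s_t\dots s_{t+k-1}$ and $\bar y_t=\bar x_{t+k}$. With $\boldsymbol e_{\bar a}$ denoting the coordinate vectors of $\mathbb R^K$, the normalized counting matrices, in uncompressed form, are

$$V=\frac1n\sum_{t=1}^n\boldsymbol e_{\bar y_t}\boldsymbol e_{\bar x_t}^{\mathsf T},\qquad W_a=\frac1n\sum_{t=1}^n1[s_{t+k}=a]\,\boldsymbol e_{\bar y_{t+1}}\boldsymbol e_{\bar x_t}^{\mathsf T}.\tag{2}$$

Their expectations are $V^*$ and $W_a^*$. For $C\in\mathbb R^{m\times K}$ and $Q\in\mathbb R^{K\times m}$, the learnt model is

$$\hat\tau_a=(CW_aQ)(CVQ)^{-1},\qquad\hat{\boldsymbol\sigma}^{\mathsf T}=\mathbf 1^{\mathsf T}VQ(CVQ)^{-1},\qquad\hat P(\bar a)=\hat{\boldsymbol\sigma}^{\mathsf T}\hat\tau_{\bar a}\hat{\boldsymbol w}_0.\tag{3}$$

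If $C$ has unit column sums, then $\hat{\boldsymbol\sigma}=\mathbf 1$. In CEC, $\hat{\boldsymbol w}_0$ is the fixed vector of $\sum_a\hat\tau_a$ with $\hat{\boldsymbol\sigma}^{\mathsf T}\hat{\boldsymbol w}_0=1$. In the spectral algorithm, $\hat{\boldsymbol w}_0=CV\mathbf 1$. In both cases $\hat P$ depends only on the row space of $C$ and the column space of $Q$.

To describe these spaces, put

$$G=VV^{\mathsf T},\qquad \boldsymbol z=G\mathbf 1/\|G\mathbf 1\|,\qquad G_\perp=(I-\boldsymbol z\boldsymbol z^{\mathsf T})G(I-\boldsymbol z\boldsymbol z^{\mathsf T}),$$

and let $\mathcal L$ be the span of $m$ leading eigenvectors of $G$. Ties may be broken arbitrarily.

1. **CEC-A.** The rows of $C$ are $\mathbf 1^{\mathsf T}$ and $m-1$ leading eigenvectors of $G_\perp$, and $Q=V^{\mathsf T}C^{\mathsf T}$.
2. **CEC-B.** The rows of $C$ are $\mathbf 1^{\mathsf T}$ and a basis of $\mathcal L\cap\boldsymbol z^\perp$. The columns of $Q$ span $V^{\mathsf T}\mathcal L$.
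3. **Spectral algorithm.** The rows of $C$ span $\mathcal L$, and $Q=V^{\mathsf T}C^{\mathsf T}$.

The first two items restate Algorithm 1 of Zhao et al. (2009). In its notation, used only in this paragraph, $L_1DR_1^{\mathsf T}$ is the compact or truncated SVD of $V$. The rows of $L^{\mathsf T}C$ are multiples of $\mathbf 1$ and of the vectors $\boldsymbol c_i=L_1D^{-1}\boldsymbol r_i$, $i<m$. These vectors are orthogonal to $G\mathbf 1$, orthonormal with respect to $G$, and satisfy $\|\boldsymbol c_i\|^2=\beta_i$. For the compact SVD, minimizing $\sum_i\beta_i$ therefore selects leading eigenvectors of $G_\perp$, with eigenvalues $1/\beta_i$. The indicator spans the vectors $V^{\mathsf T}\boldsymbol c_i$ and $R_1DL_1^{\mathsf T}\mathbf 1$, which gives the stated space in each case.

## 3 The Learning Thresholds

We let $k\to\infty$ and $T=T(k)$, and assume for some fixed $\varepsilon\in(0,1)$ that

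$$e^{\varepsilon k}\le T\pi_k\le e^{k/\varepsilon}.\tag{4}$$

Thus $k$ is of order $\log T$, and the most probable basic string is expected to occur many times.

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the process and on $\varepsilon$. "Whp" means with probability tending to one, and $o(1)$ refers to convergence in probability, in norm. A random quantity is *negligible* if its norm is whp at most $e^{-\eta k}$ for some $\eta>0$. It is *moderate* if its norm is whp at most $e^{\eta k}$ for every $\eta>0$. We write $A\approx B$ if $A-B$ is negligible.

An algorithm **succeeds** if $\hat P(\bar a)\approx P(\bar a)$ for every fixed $\bar a$. By (4), the error is then polynomially small in $T$. It **fails** if there are a fixed finite set of strings and a constant $\eta_0>0$ such that, whp, it does not return a model with $|\hat P-P|\le\eta_0$ on that set.

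Let $\boldsymbol p=(P(\bar a))_{|\bar a|=k}$, with ordered entries $\pi_k=p_{(1)}\ge p_{(2)}\ge\cdots$. Form $G^*$ and $G^*_\perp$ from $V^*$ as in Section 2, and denote their nonzero eigenvalues by $d_1^2\ge\dots\ge d_m^2$ and $\delta_1^2\ge\dots\ge\delta_{m-1}^2$, respectively. The *critical sizes* are

$$T^A_j=\frac{p_{(\lceil(m-j)/2\rceil)}}{\delta_j^2}\quad(1\le j<m),\qquad T^B_j=\frac{p_{(\lceil(m-j+1)/2\rceil)}}{d_j^2}\quad(1\le j\le m).\tag{5}$$

Both lists are nondecreasing in $j$. Their last members are the *thresholds*

$$T_A=\frac{\pi_k}{\delta_{m-1}^2},\qquad T_B=\frac{\pi_k}{d_m^2}.\tag{6}$$

We say that $T$ *avoids* $T'$ if $|T/T'-1|\ge\varepsilon$. Finally, let $h_2=-\lim\frac1k\log Z_2(k)$ and $h_\infty=-\lim\frac1k\log\pi_k$.

**Theorem 1** *Assume (A1)–(A3) and (4).*

*(a) CEC-A succeeds if $T\ge(1+\varepsilon)T_A$. It fails if $T<T_A$ and $T$ avoids every $T_j^A$.*

*(b) The spectral algorithm succeeds if $T\ge(1+\varepsilon)T_B$. It fails if $T<T_B$ and $T$ avoids every $T^B_j$.*

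*(c) CEC-B succeeds if $T\ge(1+\varepsilon)T_B$. It fails if $(1+\varepsilon)T^B_j\le T\le(1-\varepsilon)T^B_{j+1}$ for some $1\le j<m$ with $d_1\ge(1+\varepsilon)d_{j+1}$. In particular, it fails if $(1+\varepsilon)T_A\le T\le(1-\varepsilon)T_B$.*

*(d) We have $T_A\le T_B$, and every critical size is $\asymp e^{(2h_2-h_\infty)k}$.*

*(e) Let $\lambda$ be the $(m-1)$-th largest eigenvalue of $G_\perp$, and $\hat\pi$ the largest entry of $\hat{\boldsymbol p}=V^{\mathsf T}\mathbf 1$. Then*

$$\max\{1,\ n\lambda/\hat\pi\}=(1+o(1))\max\{1,\ T/T_A\}.\tag{7}$$

We make three remarks before deriving the theorem.

* Let $k\sim x\log T$ with $0<x<1/h_\infty$. Then CEC-A and the spectral algorithm succeed if $x<1/(2h_2-h_\infty)$ and fail if $x>1/(2h_2-h_\infty)$. Both cases occur, because $h_2>h_\infty$ by Proposition 1 below.
* For $m=2$, the only critical size of CEC-A is $T_A$ itself.
* CEC-A already computes $\lambda=1/\beta_{m-1}$. By (7), it can check at almost no cost whether $k$ is too large: $n\lambda/\hat\pi$ should exceed 1 by a fixed margin.

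**The signal.** Put $\gamma=e^{-h_\infty}$ and $\rho=e^{-h_2}$. Let $\Phi$ have columns $\tau_{\bar a}\boldsymbol w_0$ and let $\Omega$ have rows $\mathbf 1^{\mathsf T}\tau_{\bar a}$, for $|\bar a|=k$. Then $V^*=\Omega\Phi$ and $W_a^*=\Omega\tau_a\Phi$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column space of $\Omega$ and the row space of $\Phi$.

**Proposition 1**

*(i) There is a constant $c$ such that $|\Pr(A\cap B)-\Pr A\Pr B|\le ce^{-g/c}\Pr A\Pr B$ whenever $A$ depends on the symbols before, and $B$ on the symbols after, a gap of $g\ge0$ symbols. In particular, $P(\bar a\bar b)\lesssim P(\bar a)P(\bar b)$.*

*(ii) The limits $h_2,h_\infty$ exist, $Z_2(k)\asymp\rho^k$, and $\pi_k\asymp\gamma^k$. For large $k$, also $p_{(m)}\asymp\gamma^k$.*

*(iii) For large $k$, all $m$ singular values of $\Omega$ and $\Phi$ are $\asymp\rho^{k/2}$, and $\|\Pi\boldsymbol e_{\bar a}\|,\|\Pi'\boldsymbol e_{\bar a}\|\lesssim\rho^{-k/2}P(\bar a)$.*

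*(iv) The number $\alpha=\big(Z_3(k)/(\pi_kZ_2(k))\big)^{1/2}$ is negligible, and $\rho<\gamma<1$.*

The proof is in Appendix A.1. By (iii) we have $d_j\asymp\rho^k$, and Cauchy interlacing gives $d_{j+1}\le\delta_j\le d_j$. Together with (ii), this proves part (d).

Interlacing also gives $T^B_{m-1}\le T_A$ and $d_1^2/d_m^2\ge T_B/T_A$. So the last sentence of (c) follows from the preceding one with $j=m-1$.

**The noise.** Put

$$E=V-V^*,\qquad E_a=W_a-W_a^*,\qquad E'=\sum_aE_a,\qquad \nu=\sqrt{\pi_k/n}.$$

Call a basic string a *hub* if its probability is at least $\alpha\pi_k$. Let $H$ be the set of hubs and $J$ its complement. Define two matrices indexed by $H$:

$$\Delta=\operatorname{diag}\{P(\bar a)/\pi_k\},\qquad\Gamma_{\bar b\bar a}=\Pr(\bar x_t=\bar a,\ \bar x_{t+1}=\bar b)/\pi_k.$$

**Proposition 2**

*(i) After division by $\nu$, the matrices $E,E_a$ are moderate, and $\Pi E,\ E\Pi',\ \Pi E_a,\ E_a\Pi'$ are negligible. Whp the vectors $E\mathbf 1$, $E^{\mathsf T}\mathbf 1$ and $E_a^{\mathsf T}\mathbf 1$ have norm at most $k^2/\sqrt n$.*

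*(ii) Whp $\hat{\boldsymbol p}\le2\boldsymbol p+(k^4/n)\mathbf 1$ entrywise. Also $\hat\pi=(1+o(1))\pi_k$.*

*(iii) With rows and columns split into $H$ and $J$,*

$$\frac E\nu\approx\begin{bmatrix}0&X\\Y&0\end{bmatrix},\qquad\frac{E'}\nu\approx\begin{bmatrix}0&X'\\Y'&0\end{bmatrix}.\tag{8}$$

*Each of $XX^{\mathsf T}$, $X'X'^{\mathsf T}$, $Y^{\mathsf T}Y$, $Y'^{\mathsf T}Y'$ equals $\Delta+o(1)$. Each of $X'X^{\mathsf T}$, $Y^{\mathsf T}Y'$ equals $\Gamma+o(1)$.*

The proof is in Appendix A.2. Let $N=(I-\Pi)E(I-\Pi')$ and $N_a=(I-\Pi)E_a(I-\Pi')$. By (i),

$$(V-V^*-N)/\nu\approx0,\qquad(W_a-W_a^*-N_a)/\nu\approx0.\tag{9}$$

Signal and noise thus act on orthogonal subspaces. By (iii), each hub contributes two singular values to the noise, one through $X$ and one through $Y$. Hence the singular values of $N$ satisfy

$$\sigma_i(N)^2=(1+o(1))\,p_{(\lceil i/2\rceil)}/T\qquad(i\le m).\tag{10}$$

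The critical sizes (5) are the values of $T$ at which one more signal eigenvalue displaces a noise eigenvalue from the leading group.

**Two algebraic facts.** The leading eigenvalues need not be separated from the remaining ones, since the noise values come in pairs. The next proposition only asks for a gap between signal and noise.

**Proposition 3** *Let a symmetric matrix $A_0$ commute with $\Pi$. Let its eigenvalues be $a_1\ge a_2\ge\cdots$ on the range of $\Pi$ and $b_1\ge b_2\ge\cdots$ on its kernel, with $a_0=b_0=\infty$ and with missing later values read as $-\infty$. Suppose that $0\le j\le r$, $g>0$, and*

$$a_j\ge b_{r-j+1}+g,\qquad b_{r-j}\ge a_{j+1}+g.$$

*Let $A$ be symmetric, with $\eta=\|A-A_0\|/g$ sufficiently small. Then the span of any $r$ leading eigenvectors of $A$ has an orthonormal basis in which $j$ vectors are within $O(\eta)$ of the range of $\Pi$ and the others are within $O(\eta)$ of its kernel.*

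**Proposition 4** *An algorithm fails if either of the following holds.*

*(i) In some basis, the $\hat\tau_a$ are moderate and differ negligibly from matrices with a common invariant subspace other than $0$ and $\mathbb R^m$.*

*(ii) Whp all eigenvalues of $\sum_a\hat\tau_a$ are at distance $\gtrsim1$ from 1.*

The proofs are in Appendices A.3 and A.4.

We now prove the rest of Theorem 1. Passing to subsequences, we may assume that either $\nu/\rho^k$ is moderate or $\rho^k/\nu$ is negligible. All the success statements, and all of (c), fall in the first case. If $T$ avoids the critical sizes of an algorithm, we let $j$ be the number of them below $T$, and may assume that $j$ is constant.

**The case where $\nu/\rho^k$ is moderate.** Divide $V,W_a,V^*,W_a^*,N,N_a$ by $\rho^k$, and $\Omega,\Phi$ by $\rho^{k/2}$. Rescale $G$ and all eigenvalues accordingly, but leave $\boldsymbol p,\hat{\boldsymbol p}$ and $\hat{\boldsymbol\sigma},\hat{\boldsymbol w}_0$ as defined by the original counts. The singular values of $\Omega$ and $\Phi$ are now $\asymp1$, and (9) gives

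$$V\approx V^*+N,\qquad W_a\approx W_a^*+N_a,\qquad G\approx G^*+NN^{\mathsf T}.\tag{11}$$

Call $\boldsymbol c\in\mathbb R^K$ *genuine* if $\boldsymbol c^{\mathsf T}\Omega$ is moderate, $\boldsymbol c^{\mathsf T}V\approx\boldsymbol c^{\mathsf T}V^*$, and $\boldsymbol c^{\mathsf T}W_a\approx\boldsymbol c^{\mathsf T}W_a^*$ for all $a$. Call it *spurious* if it is bounded and $\Pi\boldsymbol c\approx0$.

Every bounded vector with $\Pi\boldsymbol c\approx\boldsymbol c$ is genuine. So is $\boldsymbol c_0=\mathbf 1/\|V^{\mathsf T}\mathbf 1\|$. This follows from Proposition 2(i), because

$$\frac1{n\|\boldsymbol p\|^2}\asymp\Big(\frac{\nu}{\rho^k}\Big)^2\Big(\frac\rho\gamma\Big)^k$$

is negligible.

For each algorithm we shall choose bases with the following property.

> $(*)$ We have $Q=V^{\mathsf T}\tilde C^{\mathsf T}$, the first $i$ rows of $C$ and of $\tilde C$ are genuine, their other rows are spurious, and $(CVQ)^{-1}$ is bounded.

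*If $0<i<m$, the algorithm fails.* Indeed, the vectors $V^{\mathsf T}\boldsymbol c$ and $W_a^{\mathsf T}\boldsymbol c$ are moderate. Up to negligible terms, they lie in the range of $\Pi'$ for genuine $\boldsymbol c$ and in its kernel for spurious $\boldsymbol c$. So $CVQ$ and $CW_aQ$ are block diagonal up to negligible terms. The same then holds for $\hat\tau_a$, and Proposition 4(i) applies.

*If $i=m$, the algorithm succeeds.* Put $S=C\Omega$. Then $CVQ\approx S\Phi Q$ and $CW_aQ\approx S\tau_a\Phi Q$. The matrices $S$, $\Phi Q$ and $(CVQ)^{-1}$ are moderate, hence so is $S^{-1}$. Also $\rho^{-k/2}\hat{\boldsymbol p}\approx\Phi^{\mathsf T}\mathbf 1$. In the basis given by the columns of $\rho^{k/2}S$, equation (3) therefore yields

$$\hat\tau_a\approx\tau_a,\qquad\hat{\boldsymbol\sigma}\approx\mathbf 1.$$

For the spectral algorithm, whose $C$ will have orthonormal rows, the bound on $E\mathbf 1$ gives $\hat{\boldsymbol w}_0\approx\boldsymbol w_0$ in this basis.

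For CEC, $\mathbf 1^{\mathsf T}$ is in the row space of $C$ and $\mathbf 1^{\mathsf T}\sum_aW_a=\mathbf 1^{\mathsf T}V$. Hence $\hat{\boldsymbol\sigma}^{\mathsf T}\sum_a\hat\tau_a=\hat{\boldsymbol\sigma}^{\mathsf T}$, and the equations for $\hat{\boldsymbol w}_0$ are equivalent to

$$\Big(I-\sum_a\hat\tau_a+\boldsymbol w_0\hat{\boldsymbol\sigma}^{\mathsf T}\Big)\hat{\boldsymbol w}_0=\boldsymbol w_0.$$

The matrix on the left is $\approx I-\mu+\boldsymbol w_0\mathbf 1^{\mathsf T}$, which fixes $\boldsymbol w_0$ and is invertible by (A2). So again $\hat{\boldsymbol w}_0\approx\boldsymbol w_0$.

It remains to establish $(*)$ and to find $i$.

*CEC-A.* We have $G\boldsymbol c_0\approx G^*\boldsymbol c_0$. The latter vector lies in the range of $\Pi$ and has norm $\asymp1$. Therefore

$$G_\perp\approx G_\perp^*+NN^{\mathsf T}.\tag{12}$$

By (5) and (10), Proposition 3 applies to (12) with $r=m-1$ and $g\gtrsim1$. Take $\boldsymbol c_0$ and the resulting basis as the rows of $C=\tilde C$. The basis vectors are orthogonal to $G\boldsymbol c_0$. So $CVQ=CGC^{\mathsf T}$ has as its eigenvalues 1 and the $m-1$ leading eigenvalues of $G_\perp$, all of which are $\gtrsim1$. Thus $(*)$ holds with $i=j+1$, which proves (a) in the present case.

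Whether or not $T$ avoids the critical sizes, (12) also shows that, in the original scale,

$$(1-o(1))\,\delta_{m-1}^2\le\lambda\le(1+o(1))\max\{\delta_{m-1}^2,\nu^2\}.$$

With Proposition 2(ii), this gives (e).

*The spectral algorithm.* Apply Proposition 3 to (11) with $r=m$. It gives an orthonormal basis $\boldsymbol u_1,\dots,\boldsymbol u_m$ of $\mathcal L$ whose first $j$ members are genuine and whose others are spurious. With these rows, $(*)$ holds with $i=j$. This proves (b) for $j\ge1$.

*CEC-B.* Here $j\ge1$, so $\nu\lesssim\rho^k$. Take the same basis and put $\theta_l=\boldsymbol u_l^{\mathsf T}G\boldsymbol c_0$. Then $\theta_l\approx0$ for $l>j$. We claim that $\sum_l\theta_l^2\gtrsim1$.

The nonnegative matrix $V^*$ has nonnegative unit singular vectors $\boldsymbol u^*,\boldsymbol v^*$ belonging to $d_1$. By Proposition 1(iii), $v^*_{\bar a}\lesssim\rho^{-k/2}P(\bar a)$. Hence

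$$1=\|\boldsymbol v^*\|^2\lesssim\boldsymbol p^{\mathsf T}\boldsymbol v^*/\|\boldsymbol p\|,\qquad\boldsymbol u^{*\mathsf T}G\boldsymbol c_0\approx d_1\,\boldsymbol p^{\mathsf T}\boldsymbol v^*/\|\boldsymbol p\|\gtrsim1.$$

Moreover $G\boldsymbol u^*\approx d_1^2\boldsymbol u^*$. Under either hypothesis of (c), $d_1^2$ exceeds the $(m+1)$-th eigenvalue of $G$ by $\gtrsim1$. So $\boldsymbol u^*$ is at negligible distance from $\mathcal L$, and the claim follows.

Rotate the genuine vectors so that $\theta_2=\dots=\theta_j=0$ and $|\theta_1|\gtrsim1$. For $l>j$, replace $\boldsymbol u_l$ by $\boldsymbol u_l-(\theta_l/\theta_1)\boldsymbol u_1$, which is a negligible change. Now $\boldsymbol u_2,\dots,\boldsymbol u_m$ span $\mathcal L\cap\boldsymbol z^\perp$.

Give $C$ the rows $\boldsymbol c_0,\boldsymbol u_2,\dots,\boldsymbol u_m$ and $\tilde C$ the rows $\boldsymbol u_1,\dots,\boldsymbol u_m$. The bounded matrix $CVQ$ has first row $(\theta_1,0,\dots,0)$, and its symmetric lower right block has eigenvalues $\gtrsim1$. Thus $(*)$ holds with $i=j$, which proves (c).

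**The case where $\rho^k/\nu$ is negligible.** We return to the original scale. Now $\|V\|=(1+o(1))\nu$, so both sides of (7) are $1+o(1)$. Also $\sigma_m(V)\gtrsim\nu$.

To treat CEC-A we bound $V\hat{\boldsymbol p}$. Since $\|\hat{\boldsymbol p}\|\ge n^{-1/2}$, Proposition 2(i) shows that $\|\boldsymbol p\|$ and $\|V\mathbf 1\|$ are whp $\lesssim k^2\|\hat{\boldsymbol p}\|$. Using Proposition 2(ii), the nonnegativity of $V$, and $\Pi'\boldsymbol p=\boldsymbol p$, we get whp

$$\frac{\|V\hat{\boldsymbol p}\|}{\nu\|\hat{\boldsymbol p}\|}\le\frac{2\|V\boldsymbol p\|+k^4\|V\mathbf 1\|/n}{\nu\|\hat{\boldsymbol p}\|}\lesssim k^6\,\frac{\rho^k+\|E\Pi'\|+1/n}{\nu}.\tag{13}$$

The right side is negligible.

Divide the counting matrices by $\nu$. Let $C$ have the rows $\boldsymbol c_0=\mathbf 1/\|V^{\mathsf T}\mathbf 1\|$ and orthonormal leading eigenvectors $\boldsymbol c_1,\dots,\boldsymbol c_{m-1}$ of $G_\perp$. Then $CVQ$ is diagonal, and its entries are $\asymp1$ by interlacing.

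We have $0\le W_a^{\mathsf T}\mathbf 1\le V^{\mathsf T}\mathbf 1$ entrywise. Hence $CW_aQ$ is moderate, and for $l\ge1$ its entry $\boldsymbol c_0^{\mathsf T}W_aV^{\mathsf T}\boldsymbol c_l$ is bounded in modulus by the left side of (13). So the $\hat\tau_a$ are block triangular up to negligible terms, and CEC-A fails by Proposition 4(i).

The one remaining case of Theorem 1 is the spectral algorithm with $j=0$. There every direction is spurious, so the argument by blocks does not apply. Appendix A.5 shows that the learnt model then has no stationary state, and fails by Proposition 4(ii). □

## 4 Examples

We evaluate the thresholds on two families of processes.

**A Markov chain on 16 symbols.** Let the chain repeat its last symbol with probability $1/4$, and move to each other symbol with probability $1/20$. The transition matrix has eigenvalues $1$ and $1/5$. We have $m=16$ and $\rho=1/10$, and the maximum $\pi_k=4^{1-k}/16$ is attained by 16 strings.

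Group the columns of $V^*$ by their last symbol and the rows by their first. This shows that $V^*$ is $\rho^{k-1}/16$ times the transition matrix, up to isometries. So $d_1=\rho^{k-1}/16$, and every other $d_j$ equals $d_1/5$. By symmetry, $G^*\mathbf 1$ is a leading eigenvector of $G^*$, so every $\delta_j$ also equals $d_1/5$. Consequently

$$T_1^A=\dots=T_{15}^A=T_2^B=\dots=T_{16}^B=16\cdot25^k,\qquad T_1^B=T_A/25.$$

All three algorithms succeed at $T=2T_A$ and fail at $T=T_A/2$. At the latter size, even the rarest basic string is expected to occur about $10\cdot1.25^k$ times. So a large expected count for every basic string does not guarantee learning.

The bound that CEC minimizes does not locate this threshold. It is at least $\|C\|_F\,\|Q(CVQ)^{-1}\|\,\|E\|$. Unit column sums force $\|C\|_F\ge\sqrt{K/m}$ and $\hat{\boldsymbol p}^{\mathsf T}Q(CVQ)^{-1}=\mathbf 1^{\mathsf T}$, so the bound is at least $\sqrt K\|E\|/\|\hat{\boldsymbol p}\|$. At $T=2T_A$ this grows like $1.6^{k/2}$, while the error in $\hat P$ tends to zero.

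**Separating CEC-A from CEC-B.** Fix an integer $q\ge2$, and put $(f_1,f_2)=(1,q^2)$ and $(g_1,g_2)=(q,1)$. Let $(U_t)$ be independent and uniform on $\{1,2\}$. The symbol at time $t$ consists of $U_{t-1}$, $U_t$, and a label drawn uniformly from $f_{U_{t-1}}g_{U_t}$ values. This process satisfies (A1)–(A3) with $m=2$.

The matrix $V^*$ consists of two rank-one blocks with entries $2P(\bar a)P(\bar b)$, one for each value $i$ of $U$ at the junction of $\bar a$ and $\bar b$. The sum of $P(\bar a)^2$ over strings ending in $i$ is proportional to $1/g_i$. The sum over strings starting in $i$ is proportional to $1/f_i$.

Hence $d_1^2=qd_2^2$, and the squared coordinates of $\boldsymbol p$ along the right singular vectors are in the ratio $1:q$. A vector $\boldsymbol c$ is orthogonal to $G^*\mathbf 1$ exactly when $V^{*\mathsf T}\boldsymbol c$ is orthogonal to $\boldsymbol p$. Therefore

$$\frac1{\delta_1^2}=\frac{q}{q+1}\cdot\frac1{d_1^2}+\frac1{q+1}\cdot\frac1{d_2^2},\qquad\text{so}\qquad\frac{T_B}{T_A}=\frac{q+1}2.$$

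For $(1+\varepsilon)T_A\le T\le(1-\varepsilon)T_B$, CEC-A succeeds while CEC-B and the spectral algorithm fail. The ratio of the thresholds is thus unbounded over two-dimensional models.

## 5 Conclusions and Discussion

We have determined how much data the constructive OOM algorithms need when their basic strings are long. The main findings are these:

* The usable length is $\log T/(2h_2-h_\infty)+O(1)$. Across the threshold, the error jumps from polynomially small to order one.
* Exact minimization has a statistical benefit. The threshold of CEC-A never exceeds that of the spectral algorithm, and CEC-A can beat both that algorithm and CEC-B by any factor.
* Above the threshold, the ratio $T/T_A$ can be estimated from quantities that CEC-A already computes.

These are asymptotic statements about particular algorithms, run with the true dimension $m$. They are not information-theoretic limits, since shorter strings or reweighted counts may succeed where these algorithms fail. Some questions remain open:

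* We have not treated the windows around the critical sizes (5). For CEC-B we have proved failure only in the ranges of Theorem 1(c), which exclude $T<T_1^B$.
* For flat processes, hubs can arise only through random fluctuations, so their threshold needs a different analysis.
* Basic strings of variable length can be chosen to have comparable probabilities. It would be useful to know how far this moves the threshold.

## A Proofs

### A.1 Proof of Proposition 1

By (A1), there are strings $\bar a_j,\bar b_i$ such that the $\tau_{\bar a_j}\boldsymbol w_0$ form a basis of $\mathbb R^m$, and so do the $\tau_{\bar b_i}^{\mathsf T}\mathbf 1$. In these bases, $\tau_{\bar u}$ has entries $P(\bar a_j\bar u\bar b_i)\le P(\bar u)$. Together with (1), this gives

$$\|\tau_{\bar u}\|\asymp P(\bar u).\tag{14}$$

For two strings $\bar a,\bar b$, the difference in (i) is $\mathbf 1^{\mathsf T}\tau_{\bar b}(\mu^g-\boldsymbol w_0\mathbf 1^{\mathsf T})\tau_{\bar a}\boldsymbol w_0$. The convergence in (A2) is necessarily exponential, so (i) follows from (14) by summing over strings.

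The $m^2$ matrices $\tau_{\bar a_j}\mu^t\tau_{\bar b_i}$ converge to a basis of $\mathbb R^{m\times m}$. Each is a sum of operators of strings of length $t+|\bar a_j|+|\bar b_i|$. Choosing the $t$'s to make these lengths equal, we find an $n_0$ such that the $\tau_{\bar v}$ with $|\bar v|=n_0$ span $\mathbb R^{m\times m}$. Every rank-one matrix of norm 1 is then a bounded combination of them, so

$$\max_{|\bar v|=n_0}\|A\tau_{\bar v}B\|\gtrsim\|A\|\,\|B\|\tag{15}$$

for all matrices $A,B$ of compatible sizes. Inequalities of this kind are standard for irreducible matrix products (Feng, 2009).

By (14) and (15), $\max_{|\bar v|=n_0}P(\bar a\bar v\bar b)\gtrsim P(\bar a)P(\bar b)$. The sequences $\pi_k$ and $Z_2(k)$ are nonincreasing. With (i) we obtain $\pi_{j+k}\asymp\pi_j\pi_k$ and $Z_2(j+k)\asymp Z_2(j)Z_2(k)$. Fekete's lemma, applied in both directions, gives $\pi_k\asymp\gamma^k$ and $Z_2(k)\asymp\rho^k$.

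For a unit vector $\boldsymbol\xi$, (14) and two applications of (15) give

$$Z_2(k-2n_0)\lesssim\sum_{|\bar a|=k}(\boldsymbol\xi^{\mathsf T}\tau_{\bar a}\boldsymbol w_0)^2\lesssim Z_2(k).$$

So the singular values of $\Phi$ are $\asymp\rho^{k/2}$. Its column at $\bar a$ has norm $\lesssim P(\bar a)$, which bounds $\|\Pi'\boldsymbol e_{\bar a}\|$. The same argument applies to $\Omega$, proving (iii).

Part (iv) is related to rigidity results for matrix equilibrium states (Morris, 2018); we give a direct proof by inserting a pattern. Fix $\bar u$ with $P(\bar u)>0$, and put $l=|\bar u|+2n_0$. Let $A_j$ be the sum of $P(\bar a)^2$ over strings of length $j$ that do not contain $\bar u$.

Consider the strings $\bar a\bar v\bar u\bar v'\bar b$ of length $k$, with $\bar a$ as just described and $|\bar v|=|\bar v'|=n_0$. By (15), they contribute $\gtrsim A_jP(\bar u)^2\rho^{k-j-l}$ to $Z_2(k)$. In each of them, the first occurrence of $\bar u$ ends in $(j,j+l]$. So these families are disjoint for $j=0,l,2l,\dots$, and $\sum_iA_{il}\rho^{-il}<\infty$. In particular, $A_k/\rho^k\to0$ along the multiples of $l$.

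A string of length $k$ containing $\bar u$ has probability $\lesssim\gamma^{k-|\bar u|}P(\bar u)$. Splitting $Z_3(k)$ according to whether $\bar u$ occurs, we get

$$\liminf_k\frac{Z_3(k)}{(\gamma\rho)^k}\lesssim\frac{P(\bar u)}{\gamma^{|\bar u|}},$$

with a constant independent of $\bar u$. By (A3), the lower limit is zero. By (i), a constant multiple of $Z_3(k)/(\gamma\rho)^k$ is submultiplicative, so it decays exponentially. Thus $\alpha$ is negligible.

The Cauchy–Schwarz inequality gives $Z_2(k)^2\le Z_3(k)$, that is,

$$Z_2(k)/\pi_k\le\alpha^2.\tag{16}$$

Hence $\rho<\gamma$. Since $\gamma^2\le\rho$, also $\gamma<1$.

Finally, since $\gamma<1$, there are $m$ distinct strings of positive probability and of a common length. Extend each to length $k$ by a suitable $\bar v$ followed by a most probable string. By (15), this shows $p_{(m)}\gtrsim\gamma^k$. □

### A.2 Proof of Proposition 2

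**Tools.** Consider at most $n$ stretches of the sample, separated by gaps of at least $k^2/2$ symbols. By Proposition 1(i) and (4), their joint law is at most $(1+ce^{-k^2/(2c)})^n\le2$ times the product of their laws, for large $k$. So we may treat them as independent when bounding probabilities, or expectations of nonnegative quantities, from above.

We use Theorem I of Tropp (2016) in the following form. Let $A_i$ be independent centred matrices with at most $2K$ rows and columns, and with $\|A_i\|\le R$. Then

$$\Big(\mathbb E\Big\|\sum_iA_i\Big\|^2\Big)^{1/2}\lesssim\sqrt{kv}+kR,\qquad v=\max\Big\{\Big\|\sum_i\mathbb EA_iA_i^{\mathsf T}\Big\|,\Big\|\sum_i\mathbb EA_i^{\mathsf T}A_i\Big\|\Big\}.\tag{17}$$

Let $F_t$ be a matrix-valued function of $s_t\dots s_{t+2k}$, the same function for every $t$. Splitting the times into residue classes modulo $k^2$ gives

$$\mathbb E\Big\|\sum_{t\le n}(F_t-\mathbb EF_t)\Big\|_F^2\lesssim k^2n\,\mathbb E\|F_1\|_F^2.\tag{18}$$

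Suppose moreover that $\|F_t\|\lesssim1$, and that $\mathbb EF_tF_t^{\mathsf T}$ and $\mathbb EF_t^{\mathsf T}F_t$ have norm at most $v$. Applying (17) to each class gives, for any set $\mathcal T\subseteq\{1,\dots,n\}$,

$$\mathbb E\Big\|\sum_{t\in\mathcal T}(F_t-\mathbb EF_t)\Big\|\lesssim k^3\big(\sqrt{|\mathcal T|v}+1\big).\tag{19}$$

For a submatrix of a counting matrix, $v$ can be taken to be the largest row or column sum of its expectation.

**Parts (i) and (ii).** Inequality (19) with $v=\pi_k$ shows that $E/\nu$ and $E_a/\nu$ are moderate. By (18) and Proposition 1(iii),

$$\mathbb E\|\Pi E\|_F^2\lesssim\frac{k^2Z_3(k)}{n\rho^k}\asymp k^2\alpha^2\nu^2.$$

The other three products are bounded in the same way. By (18), the three vectors in (i) have mean squared norm $\lesssim k^2/n$. Markov's inequality completes (i).

By the Chernoff bound, a binomial variable exceeds twice its mean by $k^2$ with probability at most $e^{-k^2}$. A union bound over the $K$ strings and the $k^2$ residue classes proves the first claim of (ii). The second follows from (19) with $F_t=\boldsymbol e_{\bar x_t}\boldsymbol e_{\bar x_t}^{\mathsf T}$.

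**Part (iii).** By (16) and the definition of $\alpha$,

$$\sum_{\bar a\in H}P(\bar a)\le\frac{Z_2(k)}{\alpha\pi_k}\le\alpha,\qquad\sum_{\bar a\in H}P(\bar a)^2\le\frac{Z_3(k)}{\alpha\pi_k}=\alpha Z_2(k).\tag{20}$$

So the $H\times H$ and $J\times J$ blocks of $V^*$ and $\sum_aW_a^*$ have row and column sums $\lesssim\alpha\pi_k$. Now (19) and (4) give (8).

For the identities involving $X$ and $X'$, let $\boldsymbol f_t\in\mathbb R^H\oplus\mathbb R^H$ stack the restrictions of $\boldsymbol e_{\bar y_t}$ and $\boldsymbol e_{\bar y_{t+1}}$ to $H$. It depends only on the $k+1$ symbols following $\bar x_t$. Put

$$F_t=\boldsymbol f_t\boldsymbol e_{\bar x_t}^{\mathsf T},\qquad\Lambda=\mathbb E\boldsymbol f_t\boldsymbol f_t^{\mathsf T}=\pi_k\begin{bmatrix}\Delta&\Gamma^{\mathsf T}\\\Gamma&\Delta\end{bmatrix},$$

so that $\|\Lambda\|\le2\pi_k$. The matrix $S=\sum_t(F_t-\mathbb EF_t)$ stacks the hub rows of $nE$ and $nE'$. It therefore suffices to prove

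$$SS^{\mathsf T}=n\Lambda+o(n\pi_k).\tag{21}$$

Following Bernstein's blocking method, divide time into $M$ blocks of length $b=k^{10}$, separated by gaps of length $k^2$. Only $O(nk^{-8})$ times are left over. By (19), they contribute $o(\sqrt{n\pi_k})$ to $S$. So it is enough to prove (21) for $S=\sum_{i\le M}B_i$, where the $B_i$ are the centred block sums. We may treat these as independent.

*Terms within a block.* We first show that for $t\ne t'$ and each coordinate $l$,

$$\Pr\big((\boldsymbol f_t)_l=1,\ \bar x_t=\bar x_{t'}\big)\lesssim\pi_k^2.\tag{22}$$

If $t'>t$, the equality $\bar x_t=\bar x_{t'}$ determines $\bar x_t$ from the symbols that follow it, even when the two windows overlap. Given those symbols, it has probability $\lesssim\pi_k$ by Proposition 1(i). Since $\Pr((\boldsymbol f_t)_l=1)\le\pi_k$, (22) follows.

If $t'<t$, the same reasoning gives $\Pr(\bar x_t=\bar x_{t'})\lesssim\pi_k$. This event precedes the symbols that determine $\boldsymbol f_t$, so Proposition 1(i) again gives (22).

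Now $F_tF_{t'}^{\mathsf T}=1[\bar x_t=\bar x_{t'}]\boldsymbol f_t\boldsymbol f_{t'}^{\mathsf T}$. By (22), the sum of the expectations over $t\ne t'$ in one block is a symmetric nonnegative matrix with row sums $\lesssim b^2\pi_k^2$. Also $\|\mathbb EF_t\|\lesssim\pi_k$, since its row and column sums are at most $2\pi_k$. Hence

$$\mathbb EB_iB_i^{\mathsf T}=b\Lambda+O(b^2\pi_k^2).$$

Since $\|B_i\|\lesssim b$, (17) shows that $\sum_iB_iB_i^{\mathsf T}$ deviates from its mean by at most $k^{O(1)}\sqrt{n\pi_k}$ in expectation. Thus $\sum_iB_iB_i^{\mathsf T}=n\Lambda+o(n\pi_k)$.

*Terms from different blocks.* We use the usual decoupling device (Vershynin, 2018, Section 6.1). For a set $\mathcal I$ of blocks, put $S_{\mathcal I}=\sum_{i\in\mathcal I}B_i$. The sum $\sum_{i\ne j}B_iB_j^{\mathsf T}$ is four times the average of $S_{\mathcal I}S_{\mathcal I^c}^{\mathsf T}$ over all $\mathcal I$. So it suffices to bound the expected norm of this product uniformly in $\mathcal I$.

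For a fixed positive semidefinite matrix $A$, the Cauchy–Schwarz inequality gives

$$\mathbb EB_jAB_j^{\mathsf T}\preceq b^2\,\mathbb EF_1AF_1^{\mathsf T},\qquad\mathbb EB_j^{\mathsf T}B_j\preceq b^2\,\mathbb EF_1^{\mathsf T}F_1.$$

By Proposition 1(i) and (20), it follows that

$$\|\mathbb EB_jAB_j^{\mathsf T}\|\lesssim b^2\pi_k\sum_{\bar a}P(\bar a)A_{\bar a\bar a},\qquad\|\mathbb EB_j^{\mathsf T}B_j\|\lesssim b^2\alpha\pi_k.\tag{23}$$

The second bound gives $\mathbb E\|S_{\mathcal I}\boldsymbol e_{\bar a}\|^2\lesssim Mb^2\alpha\pi_k$ for every $\bar a$. By (17), $\mathbb E\|S_{\mathcal I}\|^2\le k^{O(1)}n\pi_k$.

Condition on $S_{\mathcal I}$ and apply (17) to the matrices $S_{\mathcal I}B_j^{\mathsf T}$, $j\notin\mathcal I$. Their norms are $\lesssim b\|S_{\mathcal I}\|$. By (23) with $A=S_{\mathcal I}^{\mathsf T}S_{\mathcal I}$, their variance parameter is

$$v\lesssim Mb^2\pi_k\Big(\alpha\|S_{\mathcal I}\|^2+\sum_{\bar a}P(\bar a)\|S_{\mathcal I}\boldsymbol e_{\bar a}\|^2\Big).$$

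Taking expectations, we obtain

$$\mathbb E\|S_{\mathcal I}S_{\mathcal I^c}^{\mathsf T}\|\le k^{O(1)}\big(\sqrt\alpha\,n\pi_k+\sqrt{n\pi_k}\big)=o(n\pi_k).$$

This proves (21).

For $Y$ and $Y'$, reverse time. Let $\boldsymbol f_t$ stack the restrictions of $\boldsymbol e_{\bar x_t}$ and $\boldsymbol e_{\bar x_{t-1}}$ to $H$, and put $F_t=\boldsymbol f_t\boldsymbol e_{\bar y_t}^{\mathsf T}$. Up to boundary terms of norm $O(1)$, $S$ now stacks the transposed hub columns of $nE$ and $nE'$. The upper right block of $\Lambda$ is now $\pi_k\Gamma$. Proposition 1(i) is symmetric in time, so the same proof applies. □

### A.3 Proof of Proposition 3

The hypotheses imply that $a_1,\dots,a_j,b_1,\dots,b_{r-j}$ are the $r$ largest eigenvalues of $A_0$. Adding the two hypotheses shows that $a_j-a_{j+1}\ge g$ or $b_{r-j}-b_{r-j+1}\ge g$; this is trivial if an infinite value occurs. By symmetry we assume the former. Then $a_j$ exceeds the $(r+1)$-th eigenvalue of $A_0$ by at least $g$, and $a_{j+1}$ lies at least $g$ below the $r$-th.

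Write $\Pi=\Pi_++\Pi_-$, where $\Pi_+$ belongs to $a_1,\dots,a_j$. Let $\Theta$ project onto the chosen eigenvectors of $A$.

We use the theorem of Davis and Kahan (1970) in this form. Let $\Theta_1,\Theta_2$ project onto invariant subspaces of symmetric matrices $A_1,A_2$. If the eigenvalues on the first subspace exceed those on the second by at least $g'>0$, then $\|\Theta_1\Theta_2\|\le\|A_1-A_2\|/g'$. With Weyl's inequality, this gives

$$\|(I-\Theta)\Pi_+\|=O(\eta),\qquad\|\Theta\Pi_-\|=O(\eta).$$

So the range of $\Theta\Pi_+$ has dimension $j$, and its unit vectors are within $O(\eta)$ of the range of $\Pi$. Complete an orthonormal basis of it to one of the range of $\Theta$. Each added vector $\boldsymbol u$ has $\Pi_+\boldsymbol u=0$ and $\|\Pi_-\boldsymbol u\|=O(\eta)$. □

### A.4 Proof of Proposition 4

Take the strings $\bar a_j,\bar b_i$ of Appendix A.1, and put $B=[P(\bar a_j\bar b_i)]_{ij}$ and $B_a=[P(\bar a_ja\bar b_i)]_{ij}$. Then $B$ is invertible, and the family $B_aB^{-1}$ is simultaneously similar to the family $\tau_a$.

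Form $\hat B,\hat B_a$ from any $m$-dimensional model. If $\hat B$ is invertible, the family $\hat B_a\hat B^{-1}$ is likewise similar to the family $\hat\tau_a$. So if $\hat P$ is close to $P$ on the finitely many strings involved, then the $\hat\tau_a$ are close to the $\tau_a$ in some basis. Since $\mu$ has the eigenvalue 1, this proves (ii).

For (i), choose strings $\bar v_1,\dots,\bar v_{m^2}$ whose operators form a basis of $\mathbb R^{m\times m}$. The polynomial

$$\det\big[\operatorname{tr}(\hat\tau_{\bar v_i}\hat\tau_{\bar v_j})\big]_{i,j\le m^2}$$

is invariant under similarity. It is nonzero at the true operators, because the trace form is nondegenerate. It vanishes at any family with a nontrivial common invariant subspace, because the products of such a family cannot span $\mathbb R^{m\times m}$. Under (i) it is therefore negligible, so whp the $\hat\tau_a$ are not close to the $\tau_a$ in any basis. □

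### A.5 The Spectral Algorithm Below Its First Critical Size

Let $T\le(1-\varepsilon)T_1^B$, so that $\rho^k\lesssim\nu$. The idea is that the selected directions live on the heaviest hubs, which the process leaves within a bounded time.

**An escape estimate.** Fix a constant $c_1>0$, and let $H_0=\{\bar a:P(\bar a)\ge c_1\pi_k\}$. We claim that

$$\boldsymbol\varphi^{\mathsf T}(\Delta-\Gamma)\boldsymbol\varphi\gtrsim\boldsymbol\varphi^{\mathsf T}\Delta\boldsymbol\varphi\qquad\text{for all }\boldsymbol\varphi\text{ supported on }H_0.\tag{24}$$

Let $q\le k$. If $\bar x_{t+q}\in H_0$, then the string $\bar u$ of the $q$ symbols following $\bar x_t$ satisfies $\pi_k\lesssim\pi_{k-q}P(\bar u)$, so $P(\bar u)\gtrsim\gamma^q$. Given $\bar x_t$, this has probability $\lesssim Z_2(q)/\gamma^q$. Since $\rho<\gamma$, we can fix $q$ so that this probability is at most $1/2$. By stationarity and the triangle inequality,

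$$\tfrac12\,\mathbb E\varphi(\bar x_t)^2\le\mathbb E\big(\varphi(\bar x_{t+q})-\varphi(\bar x_t)\big)^2\le q^2\,\mathbb E\big(\varphi(\bar x_{t+1})-\varphi(\bar x_t)\big)^2.$$

The left side is $\frac12\pi_k\boldsymbol\varphi^{\mathsf T}\Delta\boldsymbol\varphi$ and the right side is $2q^2\pi_k\boldsymbol\varphi^{\mathsf T}(\Delta-\Gamma)\boldsymbol\varphi$. This proves (24).

**The singular vectors.** Divide the counting matrices, their expectations and their errors by $\nu$, and put $W=\sum_aW_a$. Let $L,R\in\mathbb R^{K\times m}$ hold the selected left and right singular vectors of $V$. Let $D$ be the diagonal matrix of their singular values, and $\sigma$ the smallest of these.

By (9) and (10), whp $1\lesssim\sigma\le\|D\|=1+o(1)$. Proposition 3 with $j=0$ gives $\Pi L\approx0$. Since $R=V^{\mathsf T}LD^{-1}$, also $\Pi'R\approx0$. Therefore

$$ER\approx LD,\qquad E^{\mathsf T}L\approx RD,\qquad(V-W)R\approx(E-E')R.$$

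Let subscripts select the rows in $H$ or $J$. Proposition 2(iii) turns the first two relations into

$$R_J\approx X^{\mathsf T}L_HD^{-1},\quad L_J\approx YR_HD^{-1},\quad\Delta L_H=L_HD^2+o(1),\quad\Delta R_H=R_HD^2+o(1).\tag{25}$$

Let $I_H,I_J$ be the coordinate projections. By Proposition 1(iii) and (20), $\|I_H\Pi\|_F^2\lesssim\alpha$. By (8), $EE^{\mathsf T}$ is block diagonal up to a negligible term. Since $G\approx G^*+EE^{\mathsf T}$, we obtain $GI_H\approx I_HG$, and hence $GI_HL\approx I_HLD^2$.

On $\mathcal L^\perp$ the eigenvalues of $G$ are at most $\sigma^2$. Projecting the last relation onto $\mathcal L^\perp$, column by column, we get

$$(I-LL^{\mathsf T})\,I_HL(D-\sigma I)\approx0.\tag{26}$$

The same holds with $I_J=I-I_H$ in place of $I_H$.

**No eigenvalue near 1.** For a unit vector $\boldsymbol\xi\in\mathbb R^m$, put

$$\boldsymbol\varphi=L_HD^{-1}\boldsymbol\xi,\qquad\boldsymbol\psi=R_H\boldsymbol\xi,\qquad\boldsymbol u=\begin{bmatrix}\sigma\boldsymbol\varphi\\\sigma^{-1}Y\boldsymbol\psi\end{bmatrix}.$$

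All estimates below are uniform in $\boldsymbol\xi$. By (25),

$$R\boldsymbol\xi\approx\begin{bmatrix}\boldsymbol\psi\\X^{\mathsf T}\boldsymbol\varphi\end{bmatrix},\qquad\boldsymbol u\approx L\boldsymbol\xi+I_HL(\sigma D^{-1}-I)\boldsymbol\xi+I_JL(\sigma^{-1}D-I)\boldsymbol\xi.$$

By (26), the bounded vector $\boldsymbol u$ is therefore at negligible distance from $\mathcal L$. Proposition 2(iii) now gives

$$\boldsymbol u^{\mathsf T}(V-W)R\boldsymbol\xi=\sigma\,\boldsymbol\varphi^{\mathsf T}(\Delta-\Gamma)\boldsymbol\varphi+\sigma^{-1}\boldsymbol\psi^{\mathsf T}(\Delta-\Gamma)\boldsymbol\psi+o(1),$$

$$1=\|R\boldsymbol\xi\|^2=\boldsymbol\varphi^{\mathsf T}\Delta\boldsymbol\varphi+\|\boldsymbol\psi\|^2+o(1).$$

Choose $c_1$ so that $c_1\le\sigma^2/2$ whp. By the last two relations in (25), $\boldsymbol\varphi$ and $\boldsymbol\psi$ are supported on $H_0$ up to $o(1)$. So (24) gives $\boldsymbol u^{\mathsf T}(V-W)R\boldsymbol\xi\gtrsim1$ whp, and consequently $\|L^{\mathsf T}(V-W)R\boldsymbol\xi\|\gtrsim1$.

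With $C=L^{\mathsf T}$, we have

$$I-\sum_a\hat\tau_a=L^{\mathsf T}(V-W)RD^{-1}.$$

Whp all singular values of this matrix are $\gtrsim1$. The algorithm fails by Proposition 4(ii). □
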